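\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bone}{\boldsymbol{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{The Probability of a Record for Gaussian Sequences with Monotone Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every stationary Gaussian sequence whose correlation function is non-increasing and smaller than one at lag one, we determine the probability of a record at time $n$ up to absolute constant factors. The formula is explicit in the correlations, holds for every $n$, and requires no mixing condition or rate of decay. It shows that the probability has the classical order $1/n$ if and only if $(\rho_n-\rho_{2n})\log n$ is bounded, where $\rho_n$ is the correlation at lag $n$. The same formula holds for centered Gaussian sequences with stationary increments and a positive, non-decreasing variogram. It thus describes the passage from independent observations, through logarithmic correlations, to random walks and fractional Brownian motion. The proof also gives the order of the mean increment of a record and an upper bound for the variance of the maximum. The latter is valid for every stationary Gaussian sequence, and it is sharp up to an absolute constant for monotone correlations.
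\end{abstract}

\section{Introduction}

Let $\{X_n,n\geq1\}$ be a sequence of random variables (rvs), and put $M_{i:j}:=\max(X_i,\dots,X_j)$ and $M_n:=M_{1:n}$. A record occurs at time $n$ when $X_n>M_{n-1}$, and $R_n$ denotes the indicator of this event. For independent rvs with a common continuous distribution, $\Pr(R_n=1)=1/n$ (R\'enyi 1962). We ask what replaces $1/n$ when the sequence is Gaussian and dependent.

Falk, Khorrami and Padoan (2018) wrote $\Pr(R_n=1)$, for a stationary Gaussian sequence, as an orthant probability of dimension $n-1$, and asked how the correlation structure affects the expected number of records. Their expression is exact, but its size is hard to read off. To our knowledge, the earlier asymptotic theory concerns two opposite regimes. If the correlations decay fast enough, the records can be coupled with those of an independent sequence (Haiman 1987; Haiman and Puri 1993). At the other end, the probability of a record has order $n^{-1/2}$ for a Gaussian random walk (Sparre Andersen 1954), and the exponent for fractional Brownian motion with Hurst index $H$ is $H-1$ (Molchan 1999). Aurzada, Guillotin-Plantard and P\`ene (2018) obtained bounds, with slowly varying gaps, when the increments are stationary and the variance is regularly varying with index $2H\in(0,2)$. Sharper results for fractional Brownian motion with fixed $H$ are given by Peng and Rao (2023) and in the preprint arXiv:2612.33510.

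We obtain one formula for these regimes and for those in between, assuming only that the dependence is monotone. Let the sequence be centered and Gaussian, and either stationary or with stationary increments. Put $v(t):=\frac12\E(X_{i+t}-X_i)^2$, so that $v(t)=1-\rho_t$ for a stationary sequence with unit variance and correlations $\rho_t$. Our assumption is
\begin{equation}\label{eq:M}
0<v(1)\leq v(2)\leq v(3)\leq\cdots. \tag{M}
\end{equation}
Define
\begin{equation}\label{eq:ab}
a_n:=\max_{1\leq k\leq n}\frac{v(n)-v(k-1)}{1+\log(n/k)},\qquad
b_n:=\min_{1\leq k\leq n}\frac{v(k)}{1+\log k}.
\end{equation}
The main result is that, under \eqref{eq:M},
\begin{equation}\label{eq:main}
\frac cn\sqrt{\frac{a_n}{b_n}}\;\leq\;\Pr(R_{n+1}=1)\;\leq\;\frac Cn\sqrt{\frac{a_n}{b_n}},\qquad n\geq1,
\end{equation}
where $c,C>0$ depend neither on $n$ nor on the sequence. We do not optimize these constants. Since they are absolute, the correlations may vary with $n$, as they do for an autoregression close to a unit root. For a fixed stationary sequence satisfying \eqref{eq:M}, the formula tells exactly when the order $1/n$ survives. It need not survive, even if $\rho_n$ decreases to zero.

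Both quantities in \eqref{eq:ab} have a meaning. The expected maximum grows at a rate of order $\sqrt{a_n}/n$, and a new record exceeds the old one by a mean amount of order $\sqrt{b_n}$. Relating records to the expected maximum is also the approach of Aurzada et al.\ (2018). The work here lies in estimating both quantities with no loss.

For the first we need a variance bound of independent interest. For \emph{every} stationary Gaussian sequence with unit variance,
\begin{equation}\label{eq:varintro}
\var(M_n)\leq C\max_{1\leq k\leq n}\frac{\rho_{k-1}}{1+\log(n/k)},
\end{equation}
and under \eqref{eq:M} the reverse inequality holds with another absolute constant. By hypercontractivity, Chatterjee (2014) and Tanguy (2015) obtained bounds of the type $\max(\rho_{\lfloor n^\alpha\rfloor},1/\log n)$, with $\alpha<1$, under restrictions on $\rho$. Li and Muirhead (2026) showed that $\var(M_n)\sim\rho_n$ for a class of very slowly decaying correlations. Tightness of the centered maximum is known for fields whose covariance is within a bounded distance of a logarithm (Bramson and Zeitouni 2012; Ding, Roy and Zeitouni 2017). For stationary sequences, \eqref{eq:varintro} shows that a logarithmic upper bound suffices. Its proof rests on a log-concavity property and does not require computing $\E(M_n)$.

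Section \ref{sec:prelim} fixes the notation and lists the Gaussian inequalities we use. Section \ref{sec:max} treats the maximum and Section \ref{sec:inc} the increments of records. In Section \ref{sec:prob} we obtain \eqref{eq:main} for stationary sequences and draw some consequences. Section \ref{sec:si} covers sequences with stationary increments.

\section{Stationary Case}

\subsection{Preliminary results and notation}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$. We put $\ell(x):=1+\log x$. The standard normal distribution function and density are $\Phi$ and $\phi$. Inequalities between vectors are componentwise, and $\bone$ is a vector of ones.

Let $\bU=(U_1,\dots,U_d)$ be a centered Gaussian vector, and let $\Lambda$ be a centered rv that is jointly Gaussian with $\bU$. We use the following known facts. For (G2)--(G4) see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

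\begin{itemize}
\item[(G1)] (Pr\'ekopa 1973) Integrating out some variables of a log-concave function gives a log-concave function. In particular, $\by\mapsto\Pr((\bU,\by)\in K)$ is log-concave if $K$ is convex.

\item[(G2)] (Slepian) Increasing the covariances of $\bU$ while keeping its variances fixed does not decrease $\Pr(\max_iU_i\leq x)$.

\item[(G3)] (Isoperimetry and concentration) If $\var(U_i)\leq\sigma^2$ for all $i$, then for $\by\in\R^d$, $x\geq0$ and $\lambda\in\R$,
\begin{gather*}
\Pr(\bU>\by-x\bone)\geq\Phi\big(\Phi^{-1}(\Pr(\bU>\by))+x/\sigma\big),\\
\E\exp\{\lambda(\max_iU_i-\E\max_iU_i)\}\leq e^{\lambda^2\sigma^2/2}.
\end{gather*}

\item[(G4)] (Sudakov and Dudley) If $\|U_i-U_j\|_2\geq\varepsilon$ for $i\neq j$, then $\E\max_iU_i\geq c\,\varepsilon\sqrt{\log d}$. In general, $\E\max_iU_i\leq C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N(\varepsilon)$ is the number of $L^2$-balls of radius $\varepsilon$ needed to cover $\{U_1,\dots,U_d\}$.

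\item[(G5)] (Harg\'e 2004, Theorem 1.1) Let $A=\{\bU\in K\}$ with $K$ convex and $\Pr(A)>0$. For every convex $f$,
\[
\E\{f(\bU-\E(\bU|A))\,|\,A\}\leq\E f(\bU).
\]

\item[(G6)] (Integration by parts) If $\bU$ is non-degenerate and $F$ is measurable with at most linear growth, then $f(\by)=\E F(\bU+\by)$ is smooth and
\[
\E\{\Lambda F(\bU+\by)\}=\sum_j\cov(\Lambda,U_j)\,\partial_jf(\by).
\]
\end{itemize}

Apply (G5) to $(\bU,\Lambda)$ and an exponential function. Markov's and Jensen's inequalities then give, for $x\geq0$ and any event $B$ with $\Pr(B|A)>0$,
\begin{align}
\Pr(\Lambda\leq\E(\Lambda|A)-x\,|\,A)&\leq\exp\{-x^2/(2\var\Lambda)\},\label{eq:subg}\\
|\E(\Lambda|A\cap B)-\E(\Lambda|A)|&\leq\{2\var(\Lambda)\log(1/\Pr(B|A))\}^{1/2}.\label{eq:twice}
\end{align}

Following Falk et al.\ (2018), we call a stationary Gaussian sequence with zero mean and unit variance a stationary standard Gaussian (SSG) sequence. All sequences are extended to the index set $\Z$, so $v$ is even and $v(0)=0$. Put
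\[
\delta_n:=\E(M_{n+1})-\E(M_n)=\E(X_{n+1}-M_n)^+,\qquad
\mu_n:=\E(X_{n+1}-M_n\,|\,R_{n+1}=1).
\]
Then
\begin{equation}\label{eq:ratio}
\Pr(R_{n+1}=1)=\delta_n/\mu_n.
\end{equation}
With $S_j:=X_0-X_{-j}$, the rv $X_{n+1}-M_n$ is distributed as $\min(S_1,\dots,S_n)$. Hence $\delta_n$ is non-increasing. Under \eqref{eq:M},
\begin{equation}\label{eq:covS}
\cov(S_i,S_j)=v(i)+v(j)-v(i-j)\geq v(\min(i,j))>0,
\end{equation}
so $\Pr(R_{n+1}=1)\geq2^{-n}$ by (G2), and $\mu_n$ is well defined.

On the class \eqref{eq:M}, the quantities $\Pr(R_{n+1}=1)$, $\delta_n$, $\mu_n$, $\var(M_n)$, $a_n$ and $b_n$ are continuous functions of $v(1),\dots,v(n)$. Adding a small independent white noise and standardizing preserves \eqref{eq:M}. In all proofs under \eqref{eq:M} we therefore assume, without loss of generality, that the finite-dimensional distributions of the sequence are non-degenerate.

Our first result splits a sequence into a rapidly and a slowly varying part. For $k\geq1$, let
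\[
\bar X^{(k)}_t:=\frac1k\sum_{i=1}^kX_{t+i},\qquad w_k(t):=\frac1{k^2}\sum_{i,j=1}^kv(t+i-j).
\]

\begin{lemma}\label{lem:split}
Let $\{X_t\}$ be a SSG sequence satisfying \eqref{eq:M}, and let $1\leq k\leq n$. On a suitable probability space $X_t=Y_t+W_t$, where $\{Y_t\}$ and $\{W_t\}$ are independent centered stationary Gaussian sequences, $\{W_t\}$ is distributed as $\{\bar X_t^{(k)}\}$, and
\[
\cov(W_0,W_t)=1-w_k(t),\qquad \cov(Y_0,Y_t)=w_k(t)-v(t).
\]
Moreover,
\begin{equation}\label{eq:reg}
v(5n)-v(n)\leq Ca_n,\qquad \E\max_{1\leq t\leq4n}W_t\leq C\sqrt{a_n}\,\ell(n/k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $\{X_t\}$ and $F_k(\theta)=|k^{-1}\sum_{j=1}^ke^{\mathrm ij\theta}|^2\in[0,1]$. The first assertion follows by taking independent sequences $W$ and $Y$ with spectral measures $F_k\nu$ and $(1-F_k)\nu$.

Each value of $|i-j|$ is taken by at most $2k$ pairs $(i,j)\in\{1,\dots,k\}^2$. By the definition of $a_n$,
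\begin{equation}\label{eq:wk0}
v(n)-w_k(0)\leq a_n\Big(\ell(n/k)+\frac2k\sum_{d=1}^k\log\frac kd\Big)\leq a_n(\ell(n/k)+2).
\end{equation}
Put $\bar v_k(t):=\frac12\E(\bar X_t^{(k)}-\bar X_0^{(k)})^2=w_k(t)-w_k(0)$. For $L=\lceil n/2\rceil$ we have $w_L(L)\leq v(2L-1)\leq v(n)$, so \eqref{eq:wk0} gives $\bar v_L(L)\leq4a_n$. By Minkowski's inequality, $\bar v_L(11L)\leq484a_n$. Hence
\[
v(5n)\leq w_L(11L)\leq w_L(0)+484a_n\leq v(n)+484a_n.
\]

Together with \eqref{eq:wk0}, this shows that $\bar v_k(t)\leq Ca_n\ell(n/k)$ for all $k\leq n$ and $0\leq t\leq4n$. For $1\leq t\leq k$, the identity $k(\bar X_t^{(k)}-\bar X_0^{(k)})=t(\bar X_k^{(t)}-\bar X_0^{(t)})$ improves this to
\[
\bar v_k(t)=(t/k)^2\,\bar v_t(k)\leq Ca_n(t/k)^2\ell(n/t)\leq Ca_n\ell(n/k)\,t/k.
\]
Thus, for $0<\varepsilon<1$, the set $\{W_1,\dots,W_{4n}\}$ is covered by at most $5n/(k\varepsilon^2)$ balls of radius $C\varepsilon\sqrt{a_n\ell(n/k)}$, and one ball suffices for $\varepsilon\geq1$. The second bound in \eqref{eq:reg} follows from (G4).
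\end{proof}

\subsection{Maxima of dependent Gaussian sequences}\label{sec:max}

By (G1), the distribution function of a Gaussian maximum is log-concave. We need this property for the survival function instead, and it holds once the finite time window is replaced by a parabolic penalty. The change of variable in the proof is familiar from the study of Brownian motion with parabolic drift (Groeneboom 1989).

\begin{lemma}\label{lem:parabola}
Let $\{X_t\}$ be a centered stationary Gaussian sequence, let $\xi$ be an independent rv that is uniform on $[0,1]$, and let $L>0$. Then
\[
G(x):=\Pr\Big(\max_{i\in\Z}\{X_i-(i-\xi)^2/L^2\}>x\Big)
\]
is a log-concave function of $x\in\R$.
\end{lemma}

\begin{proof}
Almost surely the maximum is attained, because $X_i/i^2\to0$ as $|i|\to\infty$. It is attained at a single index, because $\xi$ has a density. Decompose according to this index $i$, shift the sequence by $i$, and substitute $y=\xi-i$. This gives
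\[
G(x)=\int_{\R}\Pr\Big(X_0>x+\frac{y^2}{L^2},\ \ X_j-X_0<\frac{j^2-2jy}{L^2}\ \ \forall j\neq0\Big)\,dy.
\]
Each constraint defines a convex set in the variables $(X,x,y)$. With finitely many constraints the probability is log-concave in $(x,y)$ by (G1), and this property passes to the limit. By (G1) again, the integral over $y$ is log-concave in $x$.
\end{proof}

The next result does not assume \eqref{eq:M}.

\begin{theorem}\label{theo:var}
Let $\{X_t\}$ be a centered stationary Gaussian sequence with covariances $r_t$, where $r_0>0$. For $n\geq1$ put
\[
\sigma_n^2:=\max_{1\leq k\leq n}\frac{r_{k-1}}{\ell(n/k)}.
\]
There is $u\in\R$ such that $\Pr(|M_n-u|>t\sigma_n)\leq2e^{-ct}$ for all $t\geq0$. In particular, $\var(M_n)\leq C\sigma_n^2$.
\end{theorem}

\begin{proof}
Rescale so that $\sigma_n^2=1/16$, and write $P_L(x):=\Pr(M_L>x)$. The function $e^xP_n(x)$ is positive and continuous, and it vanishes at $\pm\infty$. Let $u$ be a maximizer and put $\eta:=P_n(u)$. Then
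\begin{equation}\label{eq:top}
P_n(u-t)\leq\eta e^t,\qquad t\in\R.
\end{equation}
It suffices to prove that $\eta\geq e^{-28}$. Indeed, \eqref{eq:top} bounds the right tail. The function $F=1-P_n$ is log-concave, and $F(u)/F(u+1)\leq(1-\eta)/(1-\eta/e)\leq1-\eta/2$. Hence $F(u-t)\leq e^{-\eta t/2}$ for $t\geq0$.

Suppose that $\eta<e^{-28}$. Put $\theta_L:=\eta L/n$ and $\omega(t):=e^t+e^{2t}$. We show, by downward induction on $L=n,\dots,1$, that
\begin{equation}\label{eq:ind}
P_L(u-t)\leq4\theta_L\,\omega(t),\qquad t\in\R.
\end{equation}
For $L=n$ this follows from \eqref{eq:top}. Let $L<n$ and assume \eqref{eq:ind} for $L+1$. Since $P_L\leq P_{L+1}$ and $\theta_{L+1}\leq2\theta_L$,
\begin{equation}\label{eq:apriori}
P_L(u-t)\leq8\theta_L\,\omega(t),\qquad t\in\R.
\end{equation}

\emph{High levels.} Consider the blocks $I_i=\{2(i-1)L+1,\dots,(2i-1)L\}$, $1\leq i\leq J$, where $J$ is the largest integer with $(2J-1)L\leq n$. Then $n/(3L)\leq J\leq n/L$. Let $M^{(i)}$ be the maximum over $I_i$. For $i<j$, the covariances between $I_i$ and $I_j$ are at most
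\[
\kappa:=\frac1{16}\log\frac{en}{(j-i)L}.
\]
Let $Z,Z'$ be standard normal rvs, independent of each other and of everything else. Form one Gaussian vector by adding $\sqrt\kappa Z$ to the block $I_i$ and $\sqrt\kappa Z'$ to the block $I_j$. Form another by adding the same rv $\sqrt\kappa Z$ to two independent copies of $(X_1,\dots,X_L)$. The two vectors have the same covariances within blocks, and the second has larger covariances between blocks. By (G2) and inclusion--exclusion, the probability that both block maxima exceed $x$ is at least as large for the second vector as for the first. Since $\Pr(Z\geq0,Z'\geq0)=1/4$,
\[
\Pr(M^{(i)}>x,\,M^{(j)}>x)\leq4\E\{P_L(x-\sqrt\kappa Z)^2\}.
\]
Take $x=u-t$. By \eqref{eq:apriori} and $\E\{\omega(t+\sqrt\kappa Z)^2\}\leq e^{8\kappa}\omega(t)^2$,
\[
\sum_{i<j}\Pr(M^{(i)}>x,\,M^{(j)}>x)\leq256\,\theta_L^2\,\omega(t)^2\sum_{i<j}\sqrt{\frac{en}{(j-i)L}}\leq850\,\eta^2\omega(t)^2,
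\]
where we used $\sum_{i<j}(j-i)^{-1/2}\leq2J^{3/2}$. Bonferroni's inequality and \eqref{eq:top} give $JP_L(u-t)\leq\eta e^t+850\eta^2\omega(t)^2$. For $t\leq6$ we have $\omega(t)^2\leq4e^{18}e^t$, and therefore
\begin{equation}\label{eq:high}
P_L(u-t)\leq3\theta_Le^t(1+3400e^{18}\eta)\leq4\theta_Le^t,\qquad t\leq6.
\end{equation}

\emph{Low levels.} Let $G$ be as in Lemma \ref{lem:parabola}. Partitioning $\Z$ into translates of $\{1,\dots,L\}$, we see that
\[
P_L(x+1)\leq G(x)\leq2\sum_{j\geq0}P_L(x+j^2).
\]
By \eqref{eq:high}, $G(u-6)\leq12e^6\theta_L$. By the union bound, $G(u-1)\geq P_L(u)\geq\eta/\lceil n/L\rceil\geq\theta_L/2$. The concave function $t\mapsto\log G(u-t)$ thus has mean slope at most $(6+\log24)/5<2$ on $[1,6]$. Its slope is then at most $2$ on $[6,\infty)$, and so
\[
P_L(u-t)\leq G(u-t-1)\leq12e^6\theta_Le^{2(t-5)}\leq\theta_Le^{2t},\qquad t\geq6.
\]
Together with \eqref{eq:high}, this proves \eqref{eq:ind}.

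\emph{Conclusion.} Take $L=1$ and $t=u$ in \eqref{eq:ind}. Since $P_1(0)=1/2$, we get $\omega(u)\geq n/(8\eta)>2$. Hence $u>0$ and $e^{-2u}\leq16\eta/n$. We also have $8r_0\leq\frac12\log(en)$. The union bound and Markov's inequality yield
\[
\eta/n\leq P_1(u)\leq e^{-4u+8r_0}\leq(16\eta/n)^2\sqrt{en}.
\]
So $256\sqrt e\,\eta\geq1$, which contradicts $\eta<e^{-28}$.
\end{proof}

For the reverse bound we need to know that the maxima over two distant blocks are not too close. The following lemma is a variant of an anti-concentration inequality of Belloni, Fang and Shen (2024, Theorem 1). We include a short proof.

\begin{lemma}\label{lem:anti}
Let $\bU$ be a non-degenerate centered Gaussian vector indexed by the union of two disjoint non-empty finite sets $B,B'$. Assume that $\var(U_i-U_j)\geq\sigma^2$ for $i\in B$, $j\in B'$. For every deterministic $\by$, the rv
$\Delta:=\max_{i\in B}(U_i+y_i)-\max_{j\in B'}(U_j+y_j)$ satisfies
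\[
\E|\Delta|\geq\frac{\sigma^2}{4\E\max_iU_i}.
\]
\end{lemma}

\begin{proof}
Let $f(\by)=\E\max_i(U_i+y_i)$, and let $I$ be the maximizing index. Then $\partial_if=\Pr(I=i)$. Consequently $q_{ij}:=-\partial_i\partial_jf\geq0$ for $i\neq j$, and $\partial_i^2f=\sum_{j\neq i}q_{ij}$. Applying (G6) to the indicators of the events $\{I=i\}$, we obtain for every $\by$
\[
\E\max_iU_i\geq\E(U_I)=\sum_{i,j}\cov(U_i,U_j)\,\partial_i\partial_jf(\by)=\sum_{i<j}q_{ij}(\by)\var(U_i-U_j).
\]
Let $\by_x$ be $\by$ with $x$ added to the coordinates in $B'$. Then $\Pr(\Delta>x)=\sum_{i\in B}\partial_if(\by_x)$. So $\Delta$ has the density $\sum_{i\in B,j\in B'}q_{ij}(\by_x)$, which is at most $K:=\sigma^{-2}\E\max_iU_i$. Finally, $\E|\Delta|\geq\int_0^\infty(1-2Kx)^+dx=1/(4K)$.
\end{proof}

We can now determine the growth and the fluctuations of the maximum. The two are linked by the identity $2\max(x,y)=x+y+|x-y|$, as in Dekking and Host (1991).

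\begin{theorem}\label{theo:delta}
Let $\{X_t\}$ be a SSG sequence satisfying \eqref{eq:M}. For every $n\geq1$,
\[
\delta_n\asymp\frac{\sqrt{a_n}}n,\qquad \var(M_n)\asymp\max_{1\leq k\leq n}\frac{\rho_{k-1}}{\ell(n/k)}.
\]
\end{theorem}

\begin{proof}
Let $L=\lceil n/2\rceil$. Since $\delta_j$ is non-increasing and $2L-1\leq n$,
\[
L\delta_n\leq\E(M_{2L})-\E(M_L)=\tfrac12\E|M_{1:L}-M_{L+1:2L}|.
\]
Use Lemma \ref{lem:split} with $k=n$. For $1\leq j\leq L$,
\[
\cov(Y_0,Y_{j-1})\leq v(2n)-v(j-1)\leq Ca_n\ell(L/j).
\]
By Theorem \ref{theo:var}, or trivially if $Y=0$, the maxima of $Y$ over the two blocks have variance at most $Ca_n$. They also have the same mean. Adding $W$ changes their difference by at most the range of $W_1,\dots,W_{2L}$, whose mean is at most $C\sqrt{a_n}$ by \eqref{eq:reg}. Hence $\delta_n\leq C\sqrt{a_n}/n$.

Next, use Lemma \ref{lem:split} with a value of $k$ that attains the maximum defining $a_n$. Let $B=\{1,\dots,n\}$ and $B'=\{3n+1,\dots,4n\}$. For $i\in B$ and $j\in B'$,
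\[
\var(W_i-W_j)=2(w_k(j-i)-w_k(0))\geq2(v(n)-v(k-1))=2a_n\ell(n/k).
\]
The sequence $W$ is non-degenerate, being distributed as a moving average of a non-degenerate sequence. Conditioning on $Y$ and using Lemma \ref{lem:anti} and \eqref{eq:reg}, we get
\begin{equation}\label{eq:far}
\E|M_{1:n}-M_{3n+1:4n}|\geq c\sqrt{a_n}.
\end{equation}
The left side is at most $2(\E M_{4n}-\E M_n)\leq6n\delta_n$. This proves the first assertion.

The upper bound for the variance is Theorem \ref{theo:var}, and \eqref{eq:far} gives $\var(M_n)\geq ca_n$. As in Li and Muirhead (2026), let $\Lambda=\sum_{i=1}^n\Pr(X_i=M_n)X_i$. By (G6), $\cov(\Lambda,M_n)=\var(\Lambda)$. Hence $\var(M_n)\geq\var(\Lambda)\geq\rho_n$. Since $\rho_{k-1}/\ell(n/k)\leq a_n+\max(\rho_n,0)$, the lower bound follows.
\end{proof}

\subsection{Increments of records}\label{sec:inc}

In this section $n\geq1$ is fixed and $\{X_t\}$ is a SSG sequence satisfying \eqref{eq:M}, which we may take to be non-degenerate. Let $\bS=(S_1,\dots,S_n)$ and
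\[
A_x:=\{\bS>x\bone\},\qquad A:=A_0,\qquad g(x):=\Pr(A_x).
\]
The function $Q(\by):=\Pr(\bS>\by)$ is smooth, positive and log-concave. Put
\[
q_j(x):=-(\partial_j\log Q)(x\bone)\geq0,\qquad \beta(x):=\sum_{j=1}^nq_j(x)=-\frac{g'(x)}{g(x)}.
\]
For $x\geq0$, $\beta(x)$ is the hazard rate of the increment of a record. It is non-decreasing by log-concavity, so
\begin{equation}\label{eq:hazard}
\mu_n=\int_0^\infty\frac{g(x)}{g(0)}\,dx\leq\frac1{\beta(0)}.
\end{equation}
By (G6), every centered $\Lambda$ that is jointly Gaussian with $\bS$ satisfies
\begin{equation}\label{eq:ibp}
\E(\Lambda|A_x)=\sum_{j=1}^n\cov(\Lambda,S_j)\,q_j(x).
\end{equation}

We begin with the lower bound. The idea is that a large hazard rate pushes the recent observations far below the record, and then they contribute almost nothing to the hazard rate.

\begin{prop}\label{pro:lower}
Under \eqref{eq:M}, $\mu_n\geq\sqrt{b_n}/8$.
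\end{prop}

\begin{proof}
Multiply the sequence by a constant so that $b_n=1$. Then $v(j)\geq1+\log j$ for $1\leq j\leq n$. Fix $x\in[0,1]$, write $q_j=q_j(x)$, and put $\beta_j:=q_j+\dots+q_n$. By \eqref{eq:covS} and \eqref{eq:ibp}, $\E(S_j|A_x)\geq v(j)\beta_j$.

Suppose that $\beta_j\geq6$. Then $\E(S_j|A_x)-(x+1)\geq4v(j)$. Since $\var(S_j)=2v(j)$, inequality \eqref{eq:subg} gives
\[
\Pr(S_j\leq x+1\,|\,A_x)\leq e^{-4v(j)}\leq e^{-4}j^{-4}.
\]
The function $-\log Q$ is convex in its $j$-th argument, so
\[
q_j\leq-\log\Pr(S_j>x+1\,|\,A_x)\leq2e^{-4}j^{-4}.
\]
The indices with $\beta_j\geq6$ therefore contribute less than $1$ to $\beta(x)$. The remaining indices form a final segment of $\{1,\dots,n\}$ and contribute less than $6$. Hence $\beta(x)\leq7$ on $[0,1]$, and $\mu_n\geq\int_0^1e^{-7x}dx\geq1/8$.
\end{proof}

For the upper bound we must rule out that records are typically reached along a steep slope. The next lemma does so by stationarity: a steep slope would produce another record, reached along a similar slope, and this would go on forever.

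\begin{lemma}\label{lem:slope}
Let $k\geq1$, $s:=\sqrt{v(k)\ell(k)}$ and $D(t):=\E(X_t-X_{t-k}\,|\,A)$. If $\beta(0)v(k)\leq s$, then $D(t)\leq26s$ for $|t|\leq k$.
\end{lemma}

\begin{proof}
Let $|i|\leq k$ and $\Lambda=(X_{t+i}-X_{t+i-k})-(X_t-X_{t-k})$. For every $j\in\Z$, stationarity gives
\[
|\cov(\Lambda,X_j)|=|\cov(X_t-X_{t-k},X_{j-i}-X_j)|\leq2v(k).
\]
Hence, by \eqref{eq:ibp},
\begin{equation}\label{eq:cont}
|D(t+i)-D(t)|\leq4\beta(0)v(k)\leq4s,\qquad t\in\Z,\ |i|\leq k.
\end{equation}
It thus suffices to show that $D(0)\leq22s$. Suppose that $D(0)>22s$.

Let $A^t:=\{X_t>X_{t-j},\,1\leq j\leq n\}$, and call $t$ \emph{good} if $\Pr(A^t|A)\geq1/(2k)$. By stationarity, $\Pr(A|A^t)=\Pr(A^t|A)$ and $\E(X_t-X_{t-k}|A^t)=D(0)$. For good $t$, use \eqref{eq:twice} to compare both $D(t)$ and $D(0)$ with $\E(X_t-X_{t-k}|A\cap A^t)$. This gives
\begin{equation}\label{eq:good}
|D(t)-D(0)|\leq4\sqrt{v(k)\log(2k)}\leq4s.
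\end{equation}

We claim that each block $I_m=\{(m-1)k+1,\dots,mk\}$, $m\geq0$, contains a good point. The point $0\in I_0$ is good. Let $m\geq1$ and assume the claim for $I_0,\dots,I_{m-1}$. Every point of $I_0\cup\dots\cup I_m$ is within distance $2k$ of a good point, so \eqref{eq:cont} and \eqref{eq:good} imply
\begin{equation}\label{eq:steep}
D(t)\geq D(0)-12s\geq10s,\qquad t\in I_0\cup\dots\cup I_m.
\end{equation}
Consider the rvs $V_{t,j}:=(X_{t-jk}-X_t)/j$ for $t\in I_m$ and $1\leq j\leq m$. For fixed $t$ they are the successive averages of a stationary sequence with variance $2v(k)$. So $\var(V_{t,j})\leq2v(k)$. By the dominated ergodic theorem (Wiener 1939), the supremum of the absolute values of such averages has $L^2$-norm at most twice that of one term. Hence $\E\max_jV_{t,j}^+\leq2\sqrt{2v(k)}$. Using the exponential bound in (G3) to maximize over the $k$ values of $t$, we obtain
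\[
\E\max_{t,j}V_{t,j}^+\leq2\sqrt{2v(k)}+2\sqrt{v(k)\log k}\leq5s.
\]
On the other hand, $\E(V_{t,j}|A)\leq-10s$ by \eqref{eq:steep}. Markov's inequality and (G5) give
\[
\Pr\Big(\max_{t,j}V_{t,j}\geq0\,\Big|\,A\Big)\leq\frac1{10s}\E\Big\{\max_{t,j}(V_{t,j}-\E(V_{t,j}|A))^+\,\Big|\,A\Big\}\leq\frac12.
\]
If all $V_{t,j}$ are negative, the maximum of $X$ over $I_0\cup\dots\cup I_m$ is attained at some $t\in I_m$, which is almost surely unique. If $A$ occurs as well, $X_t$ exceeds all of $X_{-n},\dots,X_{t-1}$, so $A^t$ occurs. Hence $\sum_{t\in I_m}\Pr(A^t|A)\geq1/2$, and $I_m$ contains a good point. The claim is proved.

Consequently \eqref{eq:steep} holds for every $m$, and $\E(X_{mk}-X_0|A)\geq10ms$. This is impossible for large $m$, because the left side is at most $2/\sqrt{\Pr(A)}$.
\end{proof}

\begin{prop}\label{pro:upper}
Under \eqref{eq:M}, $\mu_n\leq C\sqrt{b_n}$.
\end{prop}

\begin{proof}
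Write $\beta=\beta(0)$. If $\beta\sqrt{v(1)}>1$, then $\mu_n\leq\sqrt{v(1)}$ by \eqref{eq:hazard}. Otherwise Lemma \ref{lem:slope} applies with $k=1$, and $\mu_n\leq\E(S_1|A)\leq26\sqrt{v(1)}$. In both cases,
\begin{equation}\label{eq:crude}
\mu_n\leq26\sqrt{v(1)}.
\end{equation}

Now let $k$ attain the minimum defining $b_n$. Then $v(k)=b_n\ell(k)$ and $s=\sqrt{b_n}\,\ell(k)$. Let $k_0$ be a large absolute constant. If $k\leq k_0$, then $v(1)\leq b_n\ell(k_0)$ and \eqref{eq:crude} suffices. If $\beta\sqrt{b_n}>1$, then \eqref{eq:hazard} suffices. So assume that $k>k_0$ and $\beta\sqrt{b_n}\leq1$. The latter says that $\beta v(k)\leq s$, so Lemma \ref{lem:slope} applies. We show that $\beta\geq c/\sqrt{b_n}$, which finishes the proof by \eqref{eq:hazard}.

Write $X=Y+W$ as in Lemma \ref{lem:split}, with this $k$. Put $d=\lceil k^{1/3}\rceil$ and $m=d^2$, so that $m\leq k$ if $k_0$ is large.

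\emph{The slow part is almost flat before a record.} The rv $W_t$ has the same covariances with the sequence $X$ as $k^{-2}\sum_{i,j=1}^kX_{t+i-j}$. By \eqref{eq:ibp} the two have the same mean given $A$. Hence, for $-k\leq t\leq0$,
\[
\E(W_t-W_{t-1}|A)=k^{-2}\sum_{j=0}^{k-1}D(t+j)\leq26s/k.
\]
Moreover $\|W_t-W_{t-1}\|_2=\sqrt{2v(k)}/k\leq2s/k$. So (G5) gives $\E\{(W_t-W_{t-1})^+|A\}\leq28s/k$. Summing over $-m<t\leq0$ and using Markov's inequality, we find that
\[
B:=\{W_0-W_{-i}\leq56sm/k,\ 1\leq i\leq m\}
\]
satisfies $\Pr(B|A)\geq1/2$.

\emph{Given a flat slow part, a record is unlikely.} The rvs $X_0,X_{-d},X_{-2d},\dots,X_{-m}$ have squared mutual distances at least $2v(d)\geq2b_n\ell(d)\geq\frac23b_n\ell(k)$. There are $d+1$ of them, so (G4) gives $\E\max_{0\leq i\leq m}X_{-i}\geq c_0s$ for an absolute constant $c_0>0$. Also $\E\max_{0\leq i\leq m}W_{-i}\leq2sm/k$. Therefore $T:=\max_{0\leq i\leq m}(Y_{-i}-Y_0)$ satisfies
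\[
\E(T)\geq c_0s-2sm/k.
\]
On $A\cap B$ we have $T\leq56sm/k$. If $k_0$ is large, then $58m/k\leq c_0/2$. The rv $T$ is independent of $W$, and $\var(Y_{-i}-Y_0)\leq2v(k)$ for $i\leq m$. Hence, on $B$, (G3) yields
\[
\Pr(A|W)\leq\Pr(T\leq\E(T)-c_0s/2)\leq\exp\{-c_0^2\,\ell(k)/16\}.
\]
Put $\zeta:=\Phi^{-1}(\Pr(A|W))$. Since $\Phi(-x)\geq e^{-x^2}$ for large $x$, we obtain $\zeta\leq-c_0\sqrt{\ell(k)}/4$ on $B$, provided $k_0$ is large.

\emph{An unlikely event has a large hazard rate.} For every $j$ we have $\var(Y_0-Y_{-j})\leq4w_k(0)\leq4v(k)$. Apply the isoperimetric inequality in (G3) conditionally on $W$. For $x>0$,
\[
g(-x)-g(0)\geq\E\Big\{\Phi\Big(\zeta+\frac x{2\sqrt{v(k)}}\Big)-\Phi(\zeta);\,B\Big\}.
\]
Divide by $x$, let $x\downarrow0$ and use Fatou's lemma. Since $\phi(z)\geq|z|\Phi(z)$ for $z<0$,
\[
\beta\Pr(A)\geq\frac{\E\{\phi(\zeta);B\}}{2\sqrt{v(k)}}\geq\frac{c_0\sqrt{\ell(k)}}{8\sqrt{v(k)}}\Pr(A\cap B)\geq\frac{c_0}{16\sqrt{b_n}}\Pr(A).
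\]
This is the required bound on $\beta$.
\end{proof}

\subsection{The probability of a record}\label{sec:prob}

Our main result now follows.

\begin{theorem}\label{theo:main}
Let $\{X_n,n\geq1\}$ be a SSG sequence with $1>\rho_1\geq\rho_2\geq\cdots$, and put
\[
a_n=\max_{1\leq k\leq n}\frac{\rho_{k-1}-\rho_n}{1+\log(n/k)},\qquad
b_n=\min_{1\leq k\leq n}\frac{1-\rho_k}{1+\log k}.
\]
For every $n\geq1$, with absolute constants,
\[
\Pr(R_{n+1}=1)\asymp\frac1n\sqrt{\frac{a_n}{b_n}},\qquad
\E(X_{n+1}-M_n\,|\,R_{n+1}=1)\asymp\sqrt{b_n}.
\]
\end{theorem}

\begin{proof}
Propositions \ref{pro:lower} and \ref{pro:upper} give the second relation. The first then follows from \eqref{eq:ratio} and Theorem \ref{theo:delta}.
\end{proof}

The first relation extends to sequences with the same Gaussian copula and any continuous margin, since they have the same record indicators. It also gives the tail of the arrival time $T(2)$ of the second record, because $\Pr(T(2)>n)=\Pr(R_n=1)$ by time reversal. Summing it gives the order of the expected number of records up to any time.

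\begin{rem}
For independent rvs, $a_n=b_n=1/\ell(n)$, and we recover the order $1/n$. The formula fails without monotonicity. For instance, take $\rho_t=(-\varrho)^{|t|}$ and an odd $n\geq3$. As $\varrho\uparrow1$ we have $a_n\to2$ and $b_n\to0$, so the proposed order of the probability tends to infinity.
\end{rem}

How far can a fixed stationary sequence depart from the law $1/n$?

\begin{cor}\label{cor:renyi}
Let $\{X_n,n\geq1\}$ be as in Theorem \ref{theo:main}.
\begin{itemize}
\item[(i)] $\Pr(R_n=1)\geq c/n$ for every $n\geq2$. In particular, the expected total number of records is infinite.
\item[(ii)] The sequence $n\Pr(R_n=1)$ is bounded if and only if $(\rho_n-\rho_{2n})\log n$ is bounded.
\item[(iii)] $n\Pr(R_n=1)=o(\sqrt{\log n})$. For any positive $\varepsilon_n\to0$ there is such a sequence, with $\rho_n\downarrow0$, for which $n\Pr(R_n=1)/(\varepsilon_n\sqrt{\log n})$ is unbounded.
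\end{itemize}
\end{cor}

\begin{proof}
Part (i) follows from $a_n\geq v(n)/\ell(n)\geq b_n$. Next, $v(1)\leq b_n\ell(n)\leq2$. So $n\Pr(R_{n+1}=1)$ lies between $c\sqrt{a_n\ell(n)}$ and $C\sqrt{a_n\ell(n)/v(1)}$.

The choice $k=n+1$ shows that $a_{2n}\geq(\rho_n-\rho_{2n})/2$, which gives necessity in (ii). Conversely, assume that $\rho_j-\rho_{2j}\leq K/\log j$ for $j\geq2$, and let $n\geq4$. If $k-1\geq\sqrt n$, then at most $2\ell(n/k)$ doublings lead from $k-1$ to $n$ or beyond. Hence $\rho_{k-1}-\rho_n\leq4K\ell(n/k)/\log n$. For the other $k$ we have $\ell(n/k)\geq\frac12\log n$. Thus $a_n=O(1/\log n)$, proving (ii).

The same division of the range of $k$, together with the convergence of $\rho_n$, shows that $a_n\to0$. This gives the first part of (iii). For the second, take
\[
\rho_t=\sum_{j\geq1}2^{-j}\big(1-|t|/(2L_j)\big)^+,
\]
where the integers $L_j$ increase so fast that $\varepsilon_{2L_j+1}\leq2^{-j}$. This is a mixture of correlation functions of moving averages, and $a_{2L_j}\geq2^{-j-2}$. At $n=2L_j+1$ the ratio in (iii) is therefore at least $c2^{j/2}$.
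\end{proof}

\begin{example}[First-order autoregression]
Let $\rho_t=e^{-|t|/\tau}$ with $\tau\geq1$. Then $v(k)\asymp\min(k/\tau,1)$, and so $1/b_n\asymp\tau+\log n$. For $n\leq\tau$ we have $a_n\asymp n/\tau$, by $a_n\leq v(n)$ and the choice $k=\lceil n/2\rceil$. For $n\geq\tau$ we have $a_n\asymp1/\ell(n/\tau)$. Here the lower bound comes from $k=\lceil\tau/2\rceil$, and the upper bound from $\ell(n/\tau)\leq\ell(n/k)\,\ell(\max(k/\tau,1))$. Hence, uniformly in $n$ and $\tau$,
\[
\Pr(R_{n+1}=1)\asymp
\begin{cases}
n^{-1/2}, & n\leq\tau,\\[4pt]
\dfrac1n\sqrt{\dfrac{\tau+\log n}{1+\log(n/\tau)}}, & n\geq\tau.
\end{cases}
\]
Observations are almost uncorrelated at lags much larger than $\tau$. Yet the probability of a record comes within a bounded factor of $1/n$, and stays there, only once $\log n$ is of order $\tau$.
\end{example}

\section{Records of Gaussian sequences with stationary increments}\label{sec:si}

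Records depend only on the increments of a sequence. Since the constants in Theorem \ref{theo:main} are absolute, the theorem passes to limits of rescaled stationary sequences.

\begin{theorem}\label{theo:si}
Let $\{X_n,n\geq0\}$ be a centered Gaussian sequence with stationary increments that satisfies \eqref{eq:M}, and let $a_n,b_n$ be given by \eqref{eq:ab}. For every $n\geq1$, with absolute constants,
\[
\Pr(R_{n+1}=1)=\Pr\Big(\max_{1\leq j\leq n}X_j<X_0\Big)\asymp\frac1n\sqrt{\frac{a_n}{b_n}},\qquad \mu_n\asymp\sqrt{b_n}.
\]
\end{theorem}

\begin{proof}
The equality holds because $(X_0-X_j)_{1\leq j\leq n}$ and $(X_{n+1}-X_{n+1-j})_{1\leq j\leq n}$ both have the covariances \eqref{eq:covS}. For $\varepsilon>0$,
\[
e^{-\varepsilon v(i-j)}=\E\exp\{\mathrm i\sqrt\varepsilon(X_i-X_j)\},
\]
so $e^{-\varepsilon v}$ is positive semidefinite. It is the correlation function of a SSG sequence to which Theorem \ref{theo:main} applies. After division of that sequence by $\sqrt\varepsilon$, half its mean squared increment at lag $t$ is $(1-e^{-\varepsilon v(t)})/\varepsilon$. This tends to $v(t)$ as $\varepsilon\downarrow0$. All quantities in the statement are continuous in $v(1),\dots,v(n)$, and the result follows.
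\end{proof}

\begin{example}[Fractional Brownian motion]
Let $v(t)=|t|^{2H}$ with $0<H\leq1$, and put $h=\max(H,1/\ell(n))$. Since $k^{2H}\geq\max(1,H\ell(k))$, we have $b_n\geq h$. The choice $k=\min(n,\lfloor e^{1/H-1}\rfloor)$ gives $b_n\leq Ch$. For $k\geq2$ we have $v(n)-v(k-1)\leq2Hn^{2H}\ell(n/k)$, so $a_n\leq2hn^{2H}$. The choices $k=1$ and $k=\lceil n/2\rceil$ give $a_n\geq chn^{2H}$. Hence
\[
\Pr(R_{n+1}=1)\asymp n^{H-1}.
\]
The point of this example is that the constants do not depend on $H$. The estimate remains valid as $H\downarrow0$, where it turns into the law $1/n$.
\end{example}

\begin{example}[Logarithmic variograms]
For $\gamma>0$, let $v(t)=\log^\gamma(|t|+e^\gamma)-\gamma^\gamma$. This function is increasing and concave in $|t|$. It is therefore a mixture of the functions $\min(|t|,L)$, and so it belongs to a Gaussian sequence with stationary increments. In this example only, let the constants depend on $\gamma$. Then $v(k)\asymp\ell(k)^\gamma$, so $b_n\asymp\ell(n)^{\min(\gamma-1,0)}$. The choice $k=1$, and the inequality $x^\gamma-y^\gamma\leq\max(1,\gamma)x^{\gamma-1}(x-y)$ for $0<y\leq x$, give $a_n\asymp\ell(n)^{\gamma-1}$. Hence, for $n\geq2$,
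\[
\Pr(R_n=1)\asymp
\begin{cases}
1/n, & 0<\gamma\leq1,\\
(\log n)^{(\gamma-1)/2}/n, & \gamma>1.
\end{cases}
\]
In this family the order $1/n$ persists beyond stationarity, up to and including the log-correlated case $\gamma=1$, and no further.
\end{example}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Aurzada, F., N. Guillotin-Plantard, and F. P\`ene (2018). Persistence probabilities for stationary increment processes. \emph{Stochastic Process. Appl.} 128, 1750--1771.

Belloni, A., E. X. Fang, and S. Shen (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bramson, M. and O. Zeitouni (2012). Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field. \emph{Comm. Pure Appl. Math.} 65, 1--20.

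Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Dekking, F. M. and B. Host (1991). Limit distributions for minimal displacement of branching random walks. \emph{Probab. Theory Related Fields} 90, 403--426.

Ding, J., R. Roy, and O. Zeitouni (2017). Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} 45, 3886--3928.

Falk, M., A. Khorrami, and S. A. Padoan (2018). Records for some stationary dependent sequences. arXiv:1807.00337.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81, 79--109.

Haiman, G. (1987). Almost sure asymptotic behavior of the record and record time sequences of a stationary Gaussian process. In \emph{Mathematical Statistics and Probability Theory}, Vol.\ A, 105--120. Reidel.

Haiman, G. and M. L. Puri (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. \emph{Ann. Probab.} 21, 86--135.

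Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 415--440.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Li, J. and S. Muirhead (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.

Peng, Q. and N. Rao (2023). Fractional Brownian motion: small increments and first exit time from one-sided barrier. \emph{Chaos Solitons Fractals} 177, 114218.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.

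\emph{Sharp persistence asymptotics for fractional Brownian motion} (2026). Preprint, arXiv:2612.33510.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2, 195--223.

Tanguy, K. (2015). Some superconcentration inequalities for extrema of stationary Gaussian processes. \emph{Statist. Probab. Lett.} 106, 239--246.

Wiener, N. (1939). The ergodic theorem. \emph{Duke Math. J.} 5, 1--18.

\endgroup

\end{document}
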